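# Lower bounds for finding a small community from complete temporal information

Claude

*Autonomous unpublished manuscript*

## Abstract

A clique of size k that grows one member at a time inside an n-vertex graph can be found from the time-stamps of the edges in time n^{O(log n/log k)} [Loe14]. This is polynomial only for k = n^{Ω(1)}. We ask whether smaller communities can be found efficiently when every time-stamp is available, and give three negative answers for 3 log n ≤ k ≤ √n.

First, circuits of constant depth need size n^{Ω(log n/log k)} even to detect the community. This is unconditional, and it is tight for every k when the noise edges have uniform time-stamps.

Second, no polynomial-time algorithm finds the community when k ≤ 2^{(log n)^{1−ε}}, assuming a quasi-polynomial form of the partite hypergraph planted clique conjecture for all constant orders. At a sequence of scales of k the resulting bound is again n^{Ω(log n/log k)}.

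Third, for uniform time-stamps, the sum-of-squares relaxation of degree up to about (log n)/(50 log k) has value at least k − 1/k on networks that contain no community.

## 1 Introduction

### 1.1 Motivation - small communities in large networks

Loewenthal [Loe14] proposed using the creation times of edges to find a community in a social network. In that model the community is a clique whose members join one by one, and all other edges appear at random times. The time-stamps make cliques far below the usual barrier of √n accessible in polynomial time.

A typical community, however, is tiny compared with the network, so we would like to know how far down this improvement extends. The introduction of [Loe14] announces polynomial time for all k = Ω(log n) (Theorem 1.1 there). The version proved in its Section 2.3 has running time n^{O(log n/log k)}, which is superpolynomial whenever k = n^{o(1)}. We show that, in the senses described below, this running time is inherent in the problem.

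### 1.2 Lower bounds for hidden cliques

The Hidden Clique problem [Jer92, Kuc95] asks for a k-clique planted in G(n, 1/2). It is solvable in polynomial time for k = Ω(√n) [AKS98] and is conjectured to be hard below that. Its hardness does not transfer directly to our setting. An edge of G(n, 1/2) carries one bit of evidence about the clique, whereas a time-stamp carries about log k bits. The temporal problem therefore resembles finding a clique in G(n, 1/k).

Rossman [Ros08] proved that constant-depth circuits need size ω(n^{k/4}) for the k-clique problem with fixed k, even on random graphs at the threshold density (see also [LRR17]). Gamarnik, Mossel and Zadik [GMZ23] derived circuit lower bounds for a dense planted clique model from sharp thresholds. Our circuit bound follows Rossman's method of tracking the planted vertices on which each gate depends. We need the method for planted sets far larger than any natural clique, and for circuits of quasi-polynomial size. Claim 3.4 is the step that allows this.

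Lower bounds for convex hierarchies on hidden cliques appear in [FK03, MPW15, BHK+19], and results for sparse random graphs in [dRPR23, JPRX23]. We use moments of the type introduced in [FK03] and a local orthogonalization in the spirit of [BCK15].

Planted cliques in hypergraphs are a common source of hardness for tensor problems [ZX18, LZ20]. The partite version is due to Brennan and Bresler [BB20]. It is known that fixing d − 2 clique vertices of a d-uniform hypergraph leaves a hidden clique in a graph. Our reduction extends this observation by fixing many vertices, which gives many independent bits for each pair.

### 1.3 The model - clique with complete temporal information

Logarithms are in base 2 and n is large. Unless stated otherwise, k = k(n) is efficiently computable and 3 log n ≤ k ≤ √n.

The input assigns a label τ(u,v) ∈ {0, …, k} to each pair of vertices of V = [n]. The label is the step at which the edge appeared, or 0 if there is no edge. The community K = {w_1, …, w_k} is a uniformly random sequence of distinct vertices. Given this sequence, the labels are independent. The pair {w_i, w_j} with i < j has distribution ν_i, and every other pair has distribution ν. We consider both constructions of [Loe14].

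- **Uniform stamps.** Here ν(0) = 1/2, ν(t) = 1/(2k) for t ∈ [k], and ν_i(i) = 1. This is the worst-case model of [Loe14] applied to a hidden clique graph, so lower bounds for it also hold for worst-case graphs.
- **Geometric stamps.** Let p = 1 − 2^{−1/k}. Here ν(0) = 1/2 and ν(t) = p(1−p)^{t−1} for t ∈ [k]. Also ν_i(t) = ν(t) for 1 ≤ t < i, and ν_i(i) = (1−p)^{i−1}. This is the hidden clique model of [Loe14].

In the *null* distribution all labels are independent with distribution ν. An algorithm *finds* the community if it outputs K with probability at least 1/2. It *detects* the community if its acceptance probabilities under the planted and null distributions differ by at least 1/3. The whole labelling is given, so our lower bounds hold for any number of edge queries or snapshots.

### 1.4 Our results

#### 1.4.1 Bounded-depth circuits

**Theorem 1.1.** *For both kinds of stamps, a circuit of depth h that detects the community has size*

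$$n^{\Omega\left(\log n/(\log k+h\log\log n)\right)}.$$

*For uniform stamps, depth 2 and size n^{O(log n/log k)} suffice.*

For uniform stamps and any constant depth h ≥ 2, the complexity is therefore n^{Θ(log n/log k)} over the whole range of k. For k = n^{o(1)}, polynomial size is impossible even at depth o(log n/log log n).

The lower bound holds for every pattern of time-stamps inside the community (Theorem 3.2). The same theorem shows that constant-depth circuits need size n^{Ω(log n/log log n)} to detect an ordinary hidden clique in G(n, 1/2), for clique sizes up to n^{1−ε}.

#### 1.4.2 General algorithms

A *random d-uniform hypergraph* contains each d-set independently with probability 1/2. In a *partite planted hypergraph*, the vertices are divided into κ known parts of size m. We draw a random hypergraph, choose one uniform vertex from each part, and add all d-sets of chosen vertices.

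**Hypothesis PH_d.** *There are constants c, γ ∈ (0,1) such that no randomized algorithm with running time m^{c(log m)^{1/(d−1)}} distinguishes the partite planted hypergraph with κ = ⌈m^γ⌉ from the random one, with advantage 1/3 for all large m.*

This says that exhaustive search for a clique larger than the natural ones is optimal, up to the constant in the exponent. It is stronger than the polynomial-time conjecture of [BB20], in the same way that [MRS21] strengthens the conjecture for graphs.

**Theorem 1.2.** *The following hold for both kinds of stamps.*

*(a) Fix d ≥ 3 and assume PH_d. There is c′ > 0 such that, if log k ≤ c′(log n)^{1−1/(d−1)}, no randomized algorithm finds the community in time n^{c′(log n)^{1/(d−1)}}.*

*(b) Fix an integer r ≥ 1 and let k = O(log^r n). Suppose the community can be found in polynomial time. Then for every fixed γ ∈ (0,1), a uniformly planted clique of size ⌊N^γ⌋ in a random (2r+1)-uniform hypergraph on N vertices can be detected in time N^{O(log log N)}.*

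At the top of its range, the bound in (a) is n^{Ω(log n/log k)}. Part (b) involves no partition. In particular, the algorithm announced in [Loe14] for k = Θ(log n) would improve the N^{O(√log N)} exhaustive search for planted cliques in 3-uniform hypergraphs to N^{O(log log N)}.

For general algorithms we do not obtain the tight exponent at every k, nor do we cover all k = n^{o(1)}. We also do not derive these bounds from the hidden clique conjecture for graphs.

#### 1.4.3 Sum-of-squares relaxations

Bounded-depth circuits cannot count exactly or compute eigenvalues, so we also examine convex relaxations. Let val_D be the degree-2D sum-of-squares bound on the number of members that can be placed consistently with the stamps (defined in Section 5.1). A planted community makes val_D at least k.

**Theorem 1.3.** *For uniform stamps, the following hold with high probability under the null distribution. If 1 ≤ D ≤ log n/(100 log k), then val_D ≥ k − 1/k. If D > L := ⌈10 log n/log k⌉, then val_D ≤ L.*

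## 2 Preliminary observations

By convexity, 2^{−x} ≤ 1 − x/2 on [0,1], so p ≥ 1/(2k). Hence for both kinds of stamps, all i and all labels t,

$$\nu(t)\ge \frac1{4k},\qquad \nu_i(t)\le 2k\,\nu(t). \tag{1}$$

We next put the algorithm of [Loe14] in a form that suits circuits. Let L = ⌈10 log n/log k⌉, and note that L < k. A *pattern* is a sequence (v_1, …, v_{L+1}) of distinct vertices with τ(v_i, v_j) = i for all i < j.

**Lemma 2.1.** *For uniform stamps, with probability 1 − O(1/n), the union of all patterns is K under the planted distribution and is empty under the null distribution.*

*Proof of Lemma 2.1.* The patterns (w_1, …, w_L, w_j), for j > L, cover K.

We count the patterns with j ≥ 1 vertices outside K. Suppose positions i < i′ < i″ hold w_a, w_b, w_c. Then min(b,c) = i′ and min(a,b) = i, which forces a = i. So once the positions holding members of K are fixed, there are at most k² ways to fill them.

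At least jL/2 pairs have an end outside K. Each has the required label with probability at most 1/k, independently. The expected number of such patterns is therefore at most

$$k^2\sum_{j\ge1}\big((L+1)\,n\,k^{-L/2}\big)^j=O(1/n).$$

The term j = L + 1 also bounds the expected number of patterns under the null distribution. ∎

## 3 Bounded-depth circuits

### 3.1 The model

The inputs of a circuit are the bits [τ(u,v) = t] and their negations. The gates are AND and OR gates of unbounded fan-in, and the size is the number of wires.

A *σ-restriction* leaves each variable free with probability σ and otherwise fixes it to a uniform bit, independently. We use the following standard form of Håstad's switching lemma [Has86, Bea94].

**Lemma 3.1.** *Let f be computed by a circuit of depth h and size M. Let Δ ≥ 1 be an integer and σ = (20Δ)^{−h}. Except with probability M2^{−Δ}, a σ-restriction of f has a decision tree of depth at most Δ.*

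Indeed, the switching lemma says that a DNF or CNF of width Δ fails to have such a tree after a 1/(20Δ)-restriction with probability at most 2^{−Δ}. One applies this to the gates layer by layer.

### 3.2 Lower bound

We prove a statement about arbitrary planted labellings. Let ν be a distribution on a finite set of labels that gives each label probability at least 1/q. Fix labels λ_{ij} for the pairs of [k].

Draw τ from the null distribution and draw w_1, …, w_k independently of it. For U ⊆ [k], let τ^U be τ with the label of {w_i, w_j} overwritten by λ_{ij} for all distinct i, j ∈ U.

**Theorem 3.2.** *Fix ε ∈ (0,1), let k ≤ n^{1−ε} and h ≥ 1, and put*

$$\theta=\frac{\varepsilon\log n}{10(\log q+h\log\log n)}.$$

*Every circuit C of depth h and size M ≤ n^{εθ/4} satisfies Pr[C(τ^{[k]}) ≠ C(τ)] ≤ 4n^{−ε/2}.*

*Proof of Theorem 3.2.* If θ < 2, the circuit reads a pair inside K with probability at most M(k/n)² ≤ n^{−ε}, and we are done. So assume t := ⌊θ⌋ ≥ 2.

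For a Boolean function f of the labels and a set T ⊆ [k], let F(f,T) be the event that the function U ↦ f(τ^U), on subsets U of T, depends on every element of T.

**Claim 3.3.** *If f has a circuit of depth at most h and size at most M, then for 1 ≤ s ≤ 2t,*

$$\sum_{|T|=s}\Pr[F(f,T)]\le n^{-\varepsilon s/2}.$$

*Proof of Claim 3.3.* Let Δ = ⌈log² n⌉ and σ = (20Δ)^{−h}. Independently of everything else, draw a second null labelling τ′ and a set R of pairs that contains each pair independently with probability σ. For Y ⊆ R, let g(Y) be the value of f on the labelling that equals τ′ on Y and τ elsewhere.

We first show that g has a decision tree of depth Δ, except with probability M2^{−Δ}. Generate (τ, τ′) by drawing two labels for each pair e and using a uniform bit z_e to decide which of them belongs to τ. Once the two labels are fixed, each input of the circuit is a constant or a literal in z. Then g is a σ-restriction of the resulting circuit, up to negating variables, and Lemma 3.1 applies.

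Call a vertex set W *critical* if all its pairs lie in R and the function A ↦ g(pairs inside A), on subsets A of W, depends on every vertex of W.

**Claim 3.4.** *If g has a decision tree of depth Δ, there are at most (2^sΔ)^s critical sets of size s.*

*Proof of Claim 3.4.* Let B be a vertex set all of whose pairs lie in R. Run the tree on the input "pairs inside A" for every A ⊆ B, and let Q(B) be the set of endpoints of all the queried pairs. Then |Q(B)| ≤ 2^{|B|+1}Δ.

Let W be critical and B ⊊ W. We claim that Q(B) meets W∖B. Suppose it does not, and take any A ⊆ W. The inputs given by A and by A∩B differ only on pairs with an endpoint in W∖B. The run on A∩B queries no such pair, so the two runs coincide. The function then ignores W∖B, a contradiction.

Thus every critical set can be built from B = ∅ by repeatedly adding a vertex of Q(B). Each of the s steps offers at most 2^sΔ choices. ∎

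We return to Claim 3.3. Fix T of size s. Let E be the event that every pair {w_i, w_j} with i, j ∈ T lies in R and has τ′-label λ_{ij}. The event F(f,T) is determined by τ and w, and given these, E has probability at least $(\sigma/q)^{\binom s2}$.

If both events occur, then {w_i : i ∈ T} is critical. This set is a uniform s-set, independent of (τ, τ′, R). Therefore

$$\Pr[F(f,T)]\le (q/\sigma)^{\binom s2}\left(M2^{-\Delta}+\frac{(2^s\Delta)^s}{\binom ns}\right).$$

Summing over T, and using $\binom s2\le ts$ and $\binom ks/\binom ns\le (k/n)^s$, gives

$$\sum_{|T|=s}\Pr[F(f,T)]\le (q/\sigma)^{ts}\left(n^sM2^{-\Delta}+(2^s\Delta k/n)^s\right).$$

Since log(1/σ) ≤ 3h log log n, the first factor is at most n^{0.3εs}. Since t = O(log n/log log n), we have n^sM2^{−Δ} ≤ n^{−s} and 2^sΔ = n^{o(1)}. The sum is thus at most 2n^{−0.6εs} ≤ n^{−εs/2}. ∎

We finish with Rossman's argument. Replace each gate of C by a chain of gates of fan-in two. There are at most M new gates. Each is an AND or an OR of some inputs of an original gate, so Claim 3.3 applies to it.

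For a gate f, let Dep(f) ⊆ [k] be the set of elements on which U ↦ f(τ^U) depends, where U now ranges over all subsets of [k]. Three facts are immediate:

- An input has |Dep| ≤ 2 ≤ t.
- The set Dep of a gate is contained in the union of the sets of its two children.
- If Dep(f) = T, then F(f,T) holds.

Suppose C(τ^{[k]}) ≠ C(τ), so that Dep(C) is nonempty. Either 1 ≤ |Dep(C)| ≤ t, or some gate has |Dep| > t. In the second case a lowest such gate has |Dep| ≤ 2t. By Claim 3.3, the total probability is at most

$$\sum_{s\ge1}n^{-\varepsilon s/2}+M\sum_{s>t}n^{-\varepsilon s/2}\le 2n^{-\varepsilon/2}+2n^{-\varepsilon(t+1)/4}\le4n^{-\varepsilon/2}.\qquad∎$$

*Proof of Theorem 1.1.* Draw λ_{ij} from ν_i for i < j, independently. Then τ^{[k]} has the planted distribution. Condition on λ and apply Theorem 3.2 with ε = 1/2 and q = 4k, as (1) allows. This gives the lower bound.

For the upper bound, take the OR over all sequences of L + 1 vertices of the AND that checks whether the sequence is a pattern. This circuit has size n^{O(L)}, and it detects the community by Lemma 2.1. ∎

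A circuit that lists the members of K yields a detector after adding constant depth and polynomial size. One checks that the list is a k-clique, and with high probability the null graph has none. The statement about ordinary hidden cliques in Section 1.4.1 is the case q = 2 of Theorem 3.2.

## 4 General algorithms

### 4.1 From hyperedges to time-stamps

We guess a few vertices of the hypergraph clique, called *helpers*. Each set of helpers of the right size supplies one fresh bit for a pair of network vertices, and about log k such bits are enough to produce a time-stamp. Allowing network vertices to be r-sets lets a few parts of the hypergraph encode many members.

**Lemma 4.1.** *Fix integers r ≥ 1 and d > 2r, and let n = m^{2r}. Suppose an algorithm A finds the community in time 𝒯(n). Then there are j = O((log k)^{1/(d−2r)}) and an algorithm with running time m^j(𝒯(n) + n^{O(1)}) with the following property. Given a partite planted d-uniform hypergraph with r⌈k^{1/r}⌉ + j parts of size m, it finds a clique on at least k^{1/r} vertices with probability at least 1/2 − o(1).*

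*Proof of Lemma 4.1.* Let ℓ = ⌈log(2k)⌉. Let j be the least integer with j ≥ 2d and $\binom{j}{d-2r}\ge 9^r\ell$. Reserve j parts for the helpers, and choose k distinct r-sets I_1, …, I_k of the other parts.

Let V_i consist of the m^r vertex sets that contain one vertex from each part in I_i. The sets V_i are disjoint, and their total size is km^r ≤ n. Exactly one element w_i of V_i is contained in the planted clique.

Consider a ∈ V_i and b ∈ V_{i′} with i < i′, and let Z = a ∪ b. At most 9^r pairs have the same union Z. There are at least 9^rℓ sets of d − |Z| helpers, because d − 2r ≤ d − |Z| ≤ j/2. So we can assign ℓ such helper sets to each pair, in a way that gives different helper sets to different pairs with the same union.

Each pair thus owns ℓ potential hyperedges Z ∪ H, and no hyperedge has two owners.

**Algorithm Reduce.** For each choice of one helper from each reserved part:

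1. For a ∈ V_i and b ∈ V_{i′} with i < i′, check whether all ℓ hyperedges owned by the pair are present. If they are, draw τ(a,b) from ν_i. Otherwise draw it from (ν − 2^{−ℓ}ν_i)/(1 − 2^{−ℓ}).
2. Add new vertices to reach n vertices. Draw all remaining labels from ν, and permute the vertices uniformly.
3. Run A. If it outputs k elements of V_1 ∪ … ∪ V_k whose union is a clique of the hypergraph, return that union.

The second distribution in step 1 is nonnegative by (1). We sample all distributions with exponentially small error.

Consider the iteration in which all helpers belong to the planted clique, and condition on the location of that clique. The hyperedges owned by {w_i, w_{i′}} are all present, so this pair has distribution ν_i. For any other pair, Z contains a vertex outside the clique. Its ℓ hyperedges are then independent fair bits, so its label has distribution ν.

Different pairs own different hyperedges, so all labels are independent. After the permutation, A therefore receives the planted distribution. With probability at least 1/2 − o(1) it outputs w_1, …, w_k. These are k distinct r-sets, so their union is a clique on at least k^{1/r} vertices. ∎

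### 4.2 Lower bound

*Proof of Theorem 1.2.* A random d-uniform hypergraph on N vertices has at most $N^s2^{-\binom sd}$ cliques of size s in expectation. With high probability its largest clique therefore has O((log N)^{1/(d−1)}) vertices. Below, log N = Θ(log n) and d − 1 ≥ 2r, so this is o(k^{1/r}). Hence accepting whenever Algorithm Reduce returns a clique gives a test that accepts the unplanted hypergraph with probability o(1).

(a) Apply Lemma 4.1 with r = 1 and n = m². Since k = m^{o(1)}, the instance in PH_d has enough parts, and we discard the others. The bound on k gives

$$j=O\big(c'^{\,1/(d-2)}(\log m)^{1/(d-1)}\big).$$

Suppose A runs in time n^{c′(log n)^{1/(d−1)}}. For small enough c′, the whole test then takes time at most m^{c(log m)^{1/(d−1)}}. Its advantage is at least 1/2 − o(1), which contradicts PH_d.

(b) Let d = 2r + 1, m = ⌊N^{1−γ}⌋ and n = m^{2r}. Lemma 4.1 needs j = O(log log N) helpers and κ = O(log N) parts in total.

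Choose κ disjoint random m-sets of vertices, each in random order. Call the choice *good* if every set contains exactly one vertex of the planted clique. Given that this holds for the earlier sets, the number of clique vertices in the next set is hypergeometric and converges to a Poisson variable of mean 1. So it equals 1 with probability at least 1/3, and the choice is good with probability at least 3^{−κ}.

Make N·3^κ = N^{O(1)} independent choices and run Algorithm Reduce on each. With high probability some choice is good. The first good choice induces exactly a partite planted hypergraph, so we find a clique with probability at least 1/2 − o(1). The total time is N^{O(log log N)}. ∎

## 5 Sum-of-squares relaxations

### 5.1 The model

In this section the stamps are uniform. A *candidate* is a pair (i,v), standing for the statement w_i = v. Candidates (i,u) and (j,v) are *compatible* if i ≠ j, u ≠ v and τ(u,v) = min(i,j). The community is a k-clique in the compatibility graph.

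Introduce a variable y_c for each candidate c. A *pseudo-expectation of degree 2D* is a linear functional Ẽ on polynomials of degree at most 2D with the following properties:

- Ẽ[1] = 1.
- Ẽ[f²] ≥ 0 whenever deg f ≤ D.
- Ẽ vanishes on multiples of y_c² − y_c, and on multiples of y_c y_{c′} for distinct incompatible c, c′.

We let val_D be the maximum of Ẽ[Σ_c y_c] over all such functionals.

### 5.2 Upper and lower bounds

*Proof of Theorem 1.3.* Under the null distribution, the expected number of (L+1)-cliques in the compatibility graph is at most (nk·k^{−L/2})^{L+1} = o(1). The relaxation is exact once D exceeds the clique number [Lau03]. This proves the second assertion.

For the first assertion we have k^D ≤ n^{0.01}. Fix disjoint vertex sets V_1, …, V_k of size m = ⌊n/k⌋. Keep only the candidates (i,v) with v ∈ V_i, and set the other variables to zero. The compatibility graph is now a random k-partite graph of density ρ = 1/(2k).

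Let ξ = n^{−0.4}. Since mρ^{3D} ≥ n^{0.92}, Chernoff's bound and a union bound show that the following holds with high probability.

> **(R)** For every i, every set A of at most 3D vertices from the other parts has (1 ± ξ)mρ^{|A|} common ne�ighbors in V_i.

We assume (R) from now on. Let η = k^{−2}. If A is a clique, define

$$\tilde E\Big[\prod_{v\in A}y_v\Big]=\Big(\frac{1-\eta}{m}\Big)^{|A|}\rho^{-\binom{|A|}2},$$

and otherwise define it to be 0. Extend Ẽ by linearity and the rule y_v² = y_v. The constraints hold, and the objective equals k(1−η) = k − 1/k. It remains to prove positivity.

For S ⊆ [k], let Ω_S = ∏_{i∈S}(V_i ∪ {⊥}), where ⊥ means that the position is empty. The indicator that position i is empty is 1 − Σ_{v∈V_i} y_v. For x ∈ Ω_S, let μ_S(x) be Ẽ of the indicator of x. These signed measures have total mass 1 and consistent marginals. On polynomials involving only the parts in S, the functional Ẽ is integration against μ_S.

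Let π give mass η to ⊥ and mass (1−η)/m to each vertex. For two vertices, let W be 1/ρ if they are compatible and 0 otherwise. Let W be 1 if either argument is ⊥. Put δ = n^{−0.35}.

**Claim 5.1.** *For |S| ≤ 2D,*

$$\mu_S(x)=(1\pm\delta)\prod_{i\in S}\pi(x_i)\prod_{i<j\in S}W(x_i,x_j).$$

*In particular, μ_S is a probability distribution.*

*Proof of Claim 5.1.* Let A be the set of vertices in x, and let J be the set of empty positions. If A is not a clique, both sides vanish. Otherwise expand the indicators of the empty positions, and use (R) to count the extensions of A one vertex at a time. This gives

$$\mu_S(x)=\tilde E\Big[\prod_{v\in A}y_v\Big]\sum_{U\subseteq J}(\eta-1)^{|U|}(1\pm4D\xi).$$

Without the error terms the sum equals η^{|J|}. The relative error is at most 4Dξ(2/η)^{2D} ≤ k^{5D}ξ ≤ δ. ∎

**Claim 5.2.** *Let |S|, |T| ≤ D and I = S∩T. Condition μ_{S∪T} on any value x_I = z of positive probability. Then any function of a = x_{S∖I} and any function of b = x_{T∖I} have correlation at most n^{−0.08} in absolute value.*

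*Proof of Claim 5.2.* Let α(a) be the product of the factors π(a_i) and of the factors W on pairs inside a or between a and z. Define β(b) in the same way. Let W(a,b) be the product of the factors W between a and b.

By Claim 5.1, the conditional marginals are (1 ± O(δ))α and (1 ± O(δ))β. The density of the joint conditional law with respect to the product of these marginals is (1 ± O(δ))W(a,b).

View this density as the kernel of an operator between the two L² spaces. Its top singular value is 1, attained on constants. Its next singular value σ_1 is the maximal correlation. The sum of the fourth powers of the singular values equals the four-cycle average of the kernel, so

$$1+\sigma_1^4\le(1+O(\delta))\sum_{a,a'}\alpha(a)\alpha(a')\Big(\sum_b\beta(b)W(a,b)W(a',b)\Big)^2.$$

Let c be the number of vertices shared by a and a′. We sum one coordinate at a time, using (R).

- Each coordinate of b contributes a factor of at most (1+ξ)ρ^{−c}. So the square is at most (1+ξ)^{2D}ρ^{−2Dc}.
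- Next sum α(a′)ρ^{−2Dc} over a′. In each coordinate, the single choice that repeats the vertex of a contributes at most ρ^{−3D}/m ≤ ξ. The other choices together contribute at most 1+ξ.
- Finally, Σ_a α(a) ≤ (1+ξ)^D.

The right-hand side is therefore 1 + O(δ + Dξ). Hence σ_1 = O(δ^{1/4}) ≤ n^{−0.08}. ∎

Let f have degree at most D. Modulo the constraints we can write f = Σ_{|S|≤D} f_S, where f_S is a function on Ω_S.

Process the sets S in decreasing order of size. Subtract from f_S its projection in L²(μ_S) onto the span of the functions of proper subsets of S, and add that projection to the lower terms. Afterwards E[f_S | x_I] = 0 for every I ⊊ S.

Consider S ≠ T. One of f_S and f_T has conditional mean zero given x_{S∩T}. By Claim 5.2 and the Cauchy-Schwarz inequality,

$$|\tilde E[f_Sf_T]|\le n^{-0.08}\,\|f_S\|\,\|f_T\|,$$

where the norms are those of L²(μ_S) and L²(μ_T). There are at most (k+1)^D ≤ n^{0.02} sets S, so

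$$\tilde E[f^2]\ge(1-n^{-0.06})\sum_S\|f_S\|^2\ge0.\qquad∎$$

## References

[AKS98] N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

[BB20] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[BCK15] B. Barak, S. O. Chan, P. Kothari. Sum of squares lower bounds from pairwise independence. *STOC*, 2015.

[Bea94] P. Beame. A switching lemma primer. Technical report, University of Washington, 1994.

[BHK+19] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing*, 2019.

[dRPR23] S. de Rezende, A. Potechin, K. Risse. Clique is hard on average for unary Sherali-Adams. *FOCS*, 2023.

[FK03] U. Feige, R. Krauthgamer. The probable value of the Lovász-Schrijver relaxations for maximum independent set. *SIAM Journal on Computing*, 2003.

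[GMZ23] D. Gamarnik, E. Mossel, I. Zadik. Sharp thresholds imply circuit lower bounds: from random 2-SAT to planted clique. Preprint, 2023.

[Has86] J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

[Jer92] M. Jerrum. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 1992.

[JPRX23] C. Jones, A. Potechin, G. Rajendran, J. Xu. Sum-of-squares lower bounds for densest k-subgraph. *STOC*, 2023.

[Kuc95] L. Kučera. Expected complexity of graph partitioning problems. *Discrete Applied Mathematics*, 1995.

[Lau03] M. Laurent. A comparison of the Sherali-Adams, Lovász-Schrijver, and Lasserre relaxations for 0-1 programming. *Mathematics of Operations Research*, 2003.

[Loe14] N. D. Loewenthal. Exploiting temporal information for detecting communities in social networks. M.Sc. thesis, Weizmann Institute of Science, 2014.

[LRR17] Y. Li, A. Razborov, B. Rossman. On the AC⁰ complexity of subgraph isomorphism. *SIAM Journal on Computing*, 2017.

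[LZ20] Y. Luo, A. Zhang. Open problem: average-case hardness of hypergraphic planted clique detection. *COLT*, 2020.

[MPW15] R. Meka, A. Potechin, A. Wigderson. Sum-of-squares lower bounds for planted clique. *STOC*, 2015.

[MRS21] P. Manurangsi, A. Rubinstein, T. Schramm. The strongish planted clique hypothesis and its consequences. *ITCS*, 2021.

[Ros08] B. Rossman. On the constant-depth complexity of k-clique. *STOC*, 2008.

[ZX18] A. Zhang, D. Xia. Tensor SVD: statistical and computational limits. *IEEE Transactions on Information Theory*, 2018.
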